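\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,times}

\numberwithin{equation}{section}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathsf X}
\newcommand{\Prob}{\mathbb P}

\begin{document}

\title[A Short Proof of a Disturbance Bound]{A Short Proof of the Disturbance Bound for Privacy-Preserving Contracting Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An observer that processes personal data can be made differentially private by adding noise to its output, once the effect of an input perturbation on its trajectory has been bounded. Le Ny obtains such bounds from a theorem on disturbed discrete-time contracting systems, with norms depending on time and state. This paper proves the theorem by a single induction: map a curve by the nominal dynamics, then append the arc traced by the disturbance. Only the nominal system has to contract, and the disturbance can depend arbitrarily on the state. As in the original proof, the initial separation is measured along curves in the invariant set. The original statement omits this restriction, and we show that it can then fail and determine exactly when it is valid. The restriction is vacuous for trajectories with a common initial state, so the sensitivity bounds and privacy guarantees follow with their original constants.
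\end{abstract}

\maketitle

\section{Introduction}

Estimates of road traffic, electricity demand or the spread of a disease are computed from the data of individuals, and publishing them can reveal something about that data. Differential privacy \cite{DMNS} limits this leakage by adding noise proportional to the \emph{sensitivity} of the estimator, the largest change that one individual can cause in its output. For linear filters the sensitivity is controlled by standard system norms \cite{LP}. For nonlinear observers, Le Ny \cite{LeNy} controls it by contraction analysis \cite{LS,Sontag}. The main theorem of that work, \cite[Theorem~3]{LeNy}, bounds the distance between a nominal and a disturbed trajectory by a geometrically weighted sum of the disturbances. All of its privacy guarantees for contracting observers rest on this bound.

Two kinds of argument are in use for such estimates. The first interpolates between the nominal and the disturbed system and transports a curve by this family, each point of the curve following a different system. This is the method of \cite{LeNy}. It also appears in \cite[Section~2.4]{TCS} and in the recent work of de Jong and Lazar \cite{dJL}, who stress that the curve need not be a geodesic. It requires a Jacobian bound for every system in the family, and in \cite{LeNy} this bound involves the derivative of the disturbance.

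The second argument is classical for inexact iterations \cite{Ostrowski}. One shows that the nominal map is Lipschitz for the distance, and then separates the nominal step from the disturbance by the triangle inequality. Pham \cite[Lemma~1 and Theorem~1]{Pham} does this for additive noise and Riemannian metrics, assuming contraction on all of $\mathbb R^n$. His is the earlier proof closest to ours. In \cite{LeNy}, however, the Jacobian is bounded only on an invariant set of arbitrary shape. The Lipschitz estimate and the resulting one-step recursion for the geodesic distance can then fail, even for trajectories with a common initial state.

The proof given here keeps the classical separation of the two effects, for which we claim no credit, but performs it on one curve. It uses only the chain rule and the additivity of length. Compared with the first argument, it needs no Jacobian of a disturbed system, no derivative of the disturbance and no variational equation. Compared with the second, it needs no Lipschitz lemma, no minimizing sequence at each step and no triangle inequality for a distance. This second saving is modest when contraction is global, but it lets the same few lines cover every invariant set.

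One correction to the statement is necessary. The proof in \cite{LeNy} applies its hypotheses along nearly shortest curves between the initial states, which must therefore lie in the invariant set. The printed theorem does not require this, and is false in that generality. We make the requirement explicit, as is done in related settings in \cite{SPB,LZHZ,dJL}. We then identify exactly the sets, initial norms and initial states for which the printed statement is true, and prove it in all of those cases.

Section~\ref{sec:statement} recalls the privacy problem. Section~\ref{sec:contraction} contains the main result, Theorem~\ref{thm:main}, and the discussion of its range of validity. Section~\ref{sec:observers} derives the privacy guarantees, and Section~\ref{sec:examples} gives two examples, each outside the direct reach of one of the earlier arguments.

\emph{Notation:} Time is indexed by $\mathbb N=\{0,1,\ldots\}$, and $\X=\mathbb R^n$. We write $|\cdot|_p$ for the $p$-norm of a vector, and $\|\cdot\|_p$ both for the induced matrix norm and for the signal norm $\|v\|_p=(\sum_k|v_k|_p^p)^{1/p}$, with the usual meaning for $p=\infty$. Jacobians are denoted by $D$, and partial Jacobians by $\partial_x$, $\partial_w$, $\partial_y$. Empty sums are zero and $0^0=1$.

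\section{Problem Statement}\label{sec:statement}

\subsection{Observer Design}

A sensitive signal $y_k\in\mathbb R^m$ drives an observer
\begin{equation}\label{eq:observer}
z_{k+1}=G_k(z_k,y_k),\qquad G_k(x,y):=f_k(x)+h_k(x,y-g_k(x)),
\end{equation}
with state in $\X$. The $\mathcal C^1$ maps $f_k$ and $g_k$ model the dynamics and the measurements, and the $\mathcal C^1$ map $h_k$ is the correction term. These maps and the initial state $z_0$ are public.

\subsection{Differential Privacy}

Fix a set of admissible input signals and $p\in\{1,2\}$. As in \cite{LeNy}, we consider two notions of \emph{adjacency} between admissible signals $y,\tilde y$. The first is
\begin{equation}\label{eq:adj1}
\|y-\tilde y\|_p\le B.
\end{equation}
The second asks that, for some $k_0\in\mathbb N$,
\begin{equation}\label{eq:adj2}
y_k=\tilde y_k\ \text{ for }k<k_0,\qquad |y_k-\tilde y_k|_p\le K\alpha^{k-k_0}\ \text{ for }k\ge k_0.
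\end{equation}
The constants $B,K>0$ and $0\le\alpha<1$ are given.

\begin{definition}
A randomized map $\mathcal A$ from input signals to $\X^{\mathbb N}$ is $(\epsilon,\delta)$-differentially private if
\[
\Prob(\mathcal A(y)\in E)\le e^\epsilon\,\Prob(\mathcal A(\tilde y)\in E)+\delta
\]
for all adjacent $y,\tilde y$ and all $E$ in the product Borel $\sigma$-algebra.
\end{definition}

\subsection{Sensitivity and Basic Mechanisms}

We use the following published result only in Corollary~\ref{cor:privacy}, to convert a sensitivity bound into a noise level. For $\epsilon>0$ and $0<\delta\le1/2$, let $q$ be the number that a standard Gaussian variable exceeds with probability $\delta$, and set $\kappa_{\delta,\epsilon}=(q+\sqrt{q^2+2\epsilon})/(2\epsilon)$.

\begin{theorem}[\cite{DMNS,LP}]\label{thm:mechanisms}
Let $\mathcal G$ be a causal system with $\|\mathcal Gy-\mathcal G\tilde y\|_p\le\Delta$ for all adjacent $y,\tilde y$, and let $\xi$ be a signal with independent centered entries. If $p=1$ and the entries are Laplace with scale at least $\Delta/\epsilon$, then $\mathcal Gy+\xi$ is $(\epsilon,0)$-differentially private. If $p=2$ and they are Gaussian with a common standard deviation at least $\kappa_{\delta,\epsilon}\Delta$, then $\mathcal Gy+\xi$ is $(\epsilon,\delta)$-differentially private.
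\end{theorem}

The problem is thus to bound the deviation between two trajectories of \eqref{eq:observer} driven by different inputs.

\section{Contracting Systems}\label{sec:contraction}

\subsection{Basic Definitions}

For each $k$ and each $x\in\X$, let $|\cdot|_{[x,k]}$ be a norm on $\mathbb R^n$, with $|v|_{[x,k]}$ continuous in $(x,v)$. A \emph{curve} is a continuous, piecewise $\mathcal C^1$ map from a compact interval to $\X$. Its length at time $k$ is
\[
L_k(\gamma)=\int|\gamma'(s)|_{[\gamma(s),k]}\,ds,
\]
and $d_k(a,b)$ is the infimum of $L_k$ over all curves in $\X$ from $a$ to $b$. When the norm does not depend on $x$, segments are shortest and $d_k(a,b)$ is the norm of $a-b$.

Let $F_k:\X\times\mathbb R^m\to\X$ be $\mathcal C^1$ maps of $(x,w)$, and let $\pi_k:\X\to\mathbb R^m$ be arbitrary maps. For $k\ge k_0$, we compare a nominal and a disturbed trajectory,
\begin{equation}\label{eq:systems}
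\bar x_{k+1}=F_k(\bar x_k,0),\qquad x_{k+1}=F_k(x_k,\pi_k(x_k)),
\end{equation}
both starting in a set $C\subset\X$. Write $x_+^{k,r}=F_k(x,r\pi_k(x))$. Given $\rho\ge0$ and $M_k\ge0$, our hypotheses are that, for all $k\ge k_0$, $x\in C$, $r\in[0,1]$ and $v\in\mathbb R^n$,
\begin{gather}
x_+^{k,r}\in C,\tag{H1}\label{H1}\\
|\partial_xF_k(x,0)\,v|_{[x_+^{k,0},k+1]}\le\rho\,|v|_{[x,k]},\tag{H2}\label{H2}\\
|\partial_wF_k(x,r\pi_k(x))\,\pi_k(x)|_{[x_+^{k,r},k+1]}\le M_k.\tag{H3}\label{H3}
\end{gather}

\begin{remark}\label{rem:hyp}
Theorem~3 of \cite{LeNy} assumes \eqref{H1} and \eqref{H3}. It also assumes that $\pi_k$ is $\mathcal C^1$ and that, for every $r\in[0,1]$, the Jacobian of $x\mapsto x_+^{k,r}$ has induced norm at most $\rho$ on $C$. Hypothesis \eqref{H2} is only the case $r=0$ of this last condition.
\end{remark}

\subsection{Effect of Disturbances}

\begin{theorem}\label{thm:main}
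Assume \eqref{H1}--\eqref{H3}, and let $\gamma$ be any curve in $C$ from $\bar x_{k_0}$ to $x_{k_0}$. Then, for all $k\ge k_0$,
\begin{equation}\label{eq:main}
d_k(\bar x_k,x_k)\le\rho^{k-k_0}L_{k_0}(\gamma)+\sum_{l=0}^{k-k_0-1}\rho^lM_{k-1-l}.
\end{equation}
\end{theorem}

\begin{proof}
The right-hand side $u_k$ satisfies $u_{k+1}=\rho u_k+M_k$. It suffices to find curves $\gamma_k$ in $C$ from $\bar x_k$ to $x_k$ with $L_k(\gamma_k)\le u_k$. Take $\gamma_{k_0}=\gamma$. Given $\gamma_k$, let $\gamma_{k+1}$ be the arc
\[
s\mapsto F_k(\gamma_k(s),0)\qquad\text{followed by}\qquad r\mapsto F_k(x_k,r\pi_k(x_k)),\quad 0\le r\le1.
\]
The first arc goes from $\bar x_{k+1}$ to $F_k(x_k,0)$, the second goes from there to $x_{k+1}$, and both lie in $C$ by \eqref{H1}. By the chain rule, \eqref{H2} bounds the speed of the first by $\rho$ times that of $\gamma_k$, and \eqref{H3} bounds the speed of the second by $M_k$. Hence $L_{k+1}(\gamma_{k+1})\le\rho L_k(\gamma_k)+M_k\le u_{k+1}$.
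\end{proof}

Taking the infimum over $\gamma$ gives the inequality of \cite[Theorem~3]{LeNy},
\begin{equation}\label{eq:printed}
d_k(\bar x_k,x_k)\le\rho^{k-k_0}d_{k_0}(\bar x_{k_0},x_{k_0})+\sum_{l=0}^{k-k_0-1}\rho^lM_{k-1-l},
\end{equation}
provided that $d_{k_0}(\bar x_{k_0},x_{k_0})$ is the infimum of the lengths of curves \emph{in $C$} between these points. This is the condition used tacitly in \cite{LeNy}. It holds when $C=\X$, when $C$ is convex and the norms do not depend on $x$, and for every $C$ when $\bar x_{k_0}=x_{k_0}$. Under the same condition, the case $\pi_k=0$ gives the undisturbed contraction estimate \cite[Theorem~2]{LeNy}.

For $0\le\rho,\alpha<1$, define the sequence
\[
c_j=\sum_{l=0}^{j-1}\rho^l\alpha^{j-1-l},\qquad j\in\mathbb N,
\]
so that $c_j=(\rho^j-\alpha^j)/(\rho-\alpha)$ if $\rho\ne\alpha$. Summing geometric series, and using continuity when $\rho=\alpha$, gives
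\[
\|c\|_1=\frac1{(1-\rho)(1-\alpha)},\qquad
\|c\|_2^2=\frac{1+\rho\alpha}{(1-\rho^2)(1-\alpha^2)(1-\rho\alpha)}.
\]

\begin{corollary}\label{cor:lp}
In Theorem~\ref{thm:main}, suppose $\rho<1$ and put $e_j=d_{k_0+j}(\bar x_{k_0+j},x_{k_0+j})$ and $M=(M_{k_0+j})_{j\ge0}$. Then, for $1\le p\le\infty$,
\[
\|e\|_p\le\frac{L_{k_0}(\gamma)+\|M\|_p}{1-\rho}.
\]
If $M_{k_0+j}\le K\alpha^j$ for all $j$, with $0\le\alpha<1$, then also
\[
e_j\le\rho^jL_{k_0}(\gamma)+Kc_j,\qquad \|e\|_p\le\frac{L_{k_0}(\gamma)}{1-\rho}+K\|c\|_p.
\]
\end{corollary}

\begin{proof}
The sequence $(\rho^j)_{j\ge0}$ has $\ell_p$ norm at most $1/(1-\rho)$. As a sequence in $j=k-k_0$, the sum in \eqref{eq:main} is a combination of delayed copies of $M$ with weights $\rho^l$, so its norm is at most $\|M\|_p/(1-\rho)$. In the geometric case its $j$th term is at most $Kc_j$.
\end{proof}

\subsection{Range of Validity}

This subsection is not needed for Theorem~\ref{thm:main} or its applications. It settles when \eqref{eq:printed} holds on a general set $C$. Fix $C$, the norms at time $k_0$, and the two initial states in $C$. For an open set $U$ containing the closure $\overline C$, let $d^U$ be the infimum of $L_{k_0}$ over curves in $U$ joining the initial states, with $\inf\emptyset=\infty$. Define
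\[
d^*=\sup_Ud^U\ \ge\ d_{k_0}(\bar x_{k_0},x_{k_0}).
\]

\begin{proposition}\label{prop:range}
\leavevmode
\begin{enumerate}
\item[(i)] If $d^*<\infty$, then \eqref{H1}--\eqref{H3} imply \eqref{eq:main} with $d^*$ in place of $L_{k_0}(\gamma)$.
\item[(ii)] Let $\rho>0$ and $0\le t<d^*$. There are a system and norms at the times $k>k_0$ satisfying all the conditions in Remark~\ref{rem:hyp} with $M_k=0$, such that $d_k(\bar x_k,x_k)>\rho^{k-k_0}t$ for all $k>k_0$.
\end{enumerate}
Hence, for $\rho>0$, inequality \eqref{eq:printed} holds for all systems and later norms satisfying the hypotheses if and only if $d^*=d_{k_0}(\bar x_{k_0},x_{k_0})$.
\end{proposition}

\begin{proof}
(i) Fix $k\ge k_0$ and $\eta>0$, and let $\Phi$ be the nominal transition map from time $k_0$ to time $k$. The norm of $D\Phi(x)$ induced by $|\cdot|_{[x,k_0]}$ and $|\cdot|_{[\Phi(x),k]}$ is continuous in $x$. By \eqref{H1}, \eqref{H2} and the chain rule, it is at most $\rho^{k-k_0}$ on $C$. The set $U$ where it is less than $\rho^{k-k_0}+\eta$ is therefore open and contains $\overline C$. Applying $\Phi$ to curves in $U$ gives
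\[
d_k(\bar x_k,\Phi(x_{k_0}))\le(\rho^{k-k_0}+\eta)\,d^*.
\]
Theorem~\ref{thm:main}, applied to the constant curve at $x_{k_0}$, bounds $d_k(\Phi(x_{k_0}),x_k)$ by the sum in \eqref{eq:main}. Add the two bounds and let $\eta\to0$.

(ii) Choose $U$ with $d^U>t$, a number $N>t$, and a smooth function $\chi:\X\to[0,1]$ equal to $0$ on $\overline C$ and to $1$ outside $U$. Points of $C$ minimize $\chi$, so $D\chi=0$ on $C$. Take $F_k(x,w)=x$, $\pi_k=0$ and
\[
|v|_{[x,k]}=\rho^{k-k_0}\Big(|v|_{[x,k_0]}^2+N^2\,(D\chi(x)v)^2\Big)^{1/2},\qquad k>k_0.
\]
These norms are as smooth in $x$ as the given ones. On $C$ they equal $\rho^{k-k_0}|v|_{[x,k_0]}$, so all the conditions hold with $M_k=0$. Both trajectories are constant. A curve joining them has length at least $\rho^{k-k_0}d^U$ at time $k$ if it stays in $U$. If it leaves $U$, then $\chi$ goes from $0$ to $1$ along it, and its length is at least $\rho^{k-k_0}N$. Thus $d_k(\bar x_k,x_k)\ge\rho^{k-k_0}\min(d^U,N)>\rho^{k-k_0}t$.

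The last assertion follows from (i) when $d^*=d_{k_0}(\bar x_{k_0},x_{k_0})$, and otherwise from (ii) with $t=d_{k_0}(\bar x_{k_0},x_{k_0})$.
\end{proof}

\section{Differentially Private Observers with Output Perturbation}\label{sec:observers}

Two runs $z,\tilde z$ of the observer \eqref{eq:observer}, with inputs $y,\tilde y$, start from the same state, so the shape of $C$ plays no role. We now recover Proposition~1 and Corollaries~6--8 of \cite{LeNy}. In the first of these results, the Jacobian bound is now needed for the input $y$ alone, instead of all the interpolated inputs $y^r=(1-r)y+r\tilde y$.

\begin{proposition}\label{prop:observer}
Let $z_0=\tilde z_0\in C$. Suppose that, for all $k\in\mathbb N$, $x\in C$, $r\in[0,1]$ and $v\in\mathbb R^n$, we have $G_k(x,y_k^r)\in C$ and
\begin{align*}
|\partial_xG_k(x,y_k)\,v|_{[G_k(x,y_k),k+1]}&\le\rho\,|v|_{[x,k]},\\
|\partial_yG_k(x,y_k^r)(\tilde y_k-y_k)|_{[G_k(x,y_k^r),k+1]}&\le M_k.
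\end{align*}
Then $d_k(z_k,\tilde z_k)\le\sum_{l=0}^{k-1}\rho^lM_{k-1-l}$ for all $k$.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:main} with $F_k(x,w)=G_k(x,y_k+w)$, $\pi_k=\tilde y_k-y_k$, $k_0=0$ and the constant curve at $z_0$.
\end{proof}

For a Luenberger observer, $h_k(x,e)=H_ke$ with gain matrices $H_k$. Fix a norm $|\cdot|_\X$ independent of $x$ and $k$, and suppose that $\bar H<\infty$ satisfies $|H_ke|_\X\le\bar H|e|_p$ for all $k$ and $e$.

\begin{corollary}\label{cor:sensitivity}
Consider such an observer with $z_0\in C$. Suppose that $G_k(x,y_k^r)\in C$ for all adjacent $y,\tilde y$ and all $k$, $x\in C$, $r\in[0,1]$. Suppose also that the induced norm of $Df_k(x)-H_kDg_k(x)$ is at most $\rho<1$ for all $k$ and $x\in C$. Then adjacent inputs give $(\sum_k|z_k-\tilde z_k|_\X^p)^{1/p}\le\Delta$, where
\[
\Delta=\frac{\bar HB}{1-\rho}\quad\text{for \eqref{eq:adj1}},\qquad
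\Delta=\bar HK\|c\|_p\quad\text{for \eqref{eq:adj2}}.
\]
\end{corollary}

\begin{proof}
With $F_k$ and $\pi_k$ as in the previous proof, \eqref{H1}--\eqref{H3} hold for $M_k=\bar H|\tilde y_k-y_k|_p$. Apply Corollary~\ref{cor:lp} to a constant curve. For \eqref{eq:adj1}, start at time $0$. For \eqref{eq:adj2}, start at time $k_0$, noting that $z_k=\tilde z_k\in C$ for $k\le k_0$.
\end{proof}

\begin{corollary}\label{cor:privacy}
Let $T$ be an invertible matrix, $\epsilon>0$ and $0<\delta\le1/2$. Assume the conditions of Corollary~\ref{cor:sensitivity} for $|v|_\X=|Tv|_p$, and publish $\hat x_k=z_k+T^{-1}\xi_k$, where $\xi$ has independent centered entries. If $p=1$ and the entries are Laplace with scale $\Delta/\epsilon$, then $\hat x$ is $(\epsilon,0)$-differentially private. If $p=2$ and they are Gaussian with standard deviation $\kappa_{\delta,\epsilon}\Delta$, then $\hat x$ is $(\epsilon,\delta)$-differentially private.
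\end{corollary}

\begin{proof}
Corollary~\ref{cor:sensitivity} gives $\|Tz-T\tilde z\|_p\le\Delta$, so Theorem~\ref{thm:mechanisms} applies to $Tz+\xi=T\hat x$. Every event defined by $\hat x$ is an event defined by $T\hat x$.
\end{proof}

With $\bar H=\sup_k\|TH_k\|_p$, a positive diagonal $T$ gives the Laplace mechanism of \cite{LeNy}, and $T=P^{1/2}$ with $P$ positive definite gives its Gaussian mechanism. The noise levels are the same as there.

\section{Examples}\label{sec:examples}

\subsection{A Curved Invariant Set}

Identify $\mathbb R^2$ with $\mathbb C$, use the Euclidean norm, and let $C=\{e^{i\theta}:|\theta|\le2\}$. Let $S$ be a smooth map of the plane that agrees with the principal square root near $C$, obtained by multiplying that root by a cutoff function. Take
\[
F_k(x,w)=e^{iw}S(x),
\]
with constant disturbances $\pi_k\in[-1,1]$. Since $|\theta/2+r\pi_k|\le2$ for $|\theta|\le2$, hypothesis \eqref{H1} holds. For $x\in C$ and every $w$, the map $\partial_xF_k$ is multiplication by a complex number of modulus $1/2$, and $|\partial_wF_k|=1$. All the conditions in Remark~\ref{rem:hyp} therefore hold with $\rho=1/2$ and $M_k=|\pi_k|$.

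Start from $\bar x_0=x_0=1$, with $\pi_0=1$ and $\pi_k=0$ for $k\ge1$. Then $\bar x_k=1$, $x_1=e^i$ and $x_2=e^{i/2}$. Theorem~\ref{thm:main} gives $|\bar x_k-x_k|\le2^{1-k}$ for $k\ge1$. However,
\[
d_2(\bar x_2,x_2)=2\sin\tfrac14>2\sin\tfrac14\cos\tfrac14=\sin\tfrac12=\rho\,d_1(\bar x_1,x_1)+M_1.
\]
So the theorem cannot be proved by iterating $d_{k+1}\le\rho d_k+M_k$. To rescue that route, one would first replace $d_k$ by the intrinsic distance of $C$, which may be infinite on a general set, and prove the Lipschitz lemma for it. Read with $k_0=1$, the same computation is a counterexample to the unrestricted inequality \eqref{eq:printed} on a compact connected set.

\subsection{A Rapidly Varying Disturbance}

On $C=\X=\mathbb R$ with the absolute value, take $F_k(x,w)=x/2+w$ and $\pi_k(x)=\sin(\omega x)$, where $\omega>0$. The interpolated systems have Jacobians $1/2+r\omega\cos(\omega x)$. The hypotheses of \cite[Theorem~3]{LeNy} thus force $\rho\ge1/2+\omega$, and the resulting bound grows exponentially once $\omega>1/2$. Theorem~\ref{thm:main} applies with $\rho=1/2$ and $M_k=1$. Like the classical Lipschitz argument, which is available here, it gives
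\[
|\bar x_k-x_k|\le2^{-k}|\bar x_0-x_0|+2
\]
for every $\omega$.

\section{Conclusion}

The disturbance bound used to calibrate private contracting observers follows from mapping a curve by the nominal dynamics and appending one arc at each step. The argument allows norms depending on time and state, disturbances entering nonlinearly, and any invariant set, as long as the initial separation is measured within that set. Two runs of an observer have no initial separation, so the privacy guarantees of \cite{LeNy} hold under their stated invariance and contraction assumptions.

\end{document}
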